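# FedReplay and the Limits of Periodic Averaging: A Sharp Threshold for Quantized Non-Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods save communication by training locally for long periods and by uploading quantized messages. For non-convex losses their guarantees require the period to be short, even with i.i.d. data, although one node given a long enough period could solve the problem alone. We determine when this restriction is necessary. Let $p$ be the model dimension, $\tau$ the number of stochastic gradients per node and round, and $B$ the message length, with $\sqrt p\le B\ll p$. We prove that the number of rounds needed to find an $\epsilon$-stationary point changes abruptly at $\tau B\approx p$. Below this threshold it is $\Theta(L\Delta/(\epsilon^2\log p))$, where $L$ is the smoothness constant and $\Delta$ is the initial gap. The lower bound holds for every protocol, and FedPAQ attains it. Above the threshold, two rounds suffice. They are achieved by FedReplay, a new method in which the nodes reproduce one node's trajectory from short hints.

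## 1 Introduction

In federated learning, a server trains a model using data that stays on many devices. Uploads are expensive, so practical methods make them both rare and short. FedPAQ (Reisizadeh et al., 2020) is a standard example. A subset of the nodes runs SGD for a period, each uploads a quantized update, and the server averages the updates. Its authors ask how the period should be chosen to minimize communication. For non-convex losses and $T$ iterations, their analysis allows periods of length $O(\sqrt T)$, and hence uses order $\sqrt T$ rounds. Two facts make it hard to tell whether this can be improved.

(1) **One node can solve the problem.** With i.i.d. data, a node that runs all $T$ iterations alone finds a stationary point. A lower bound for long periods cannot rely on hiding the solution from the nodes.

(2) **One node cannot report the solution.** A quantized message carries only a fraction of a model. Many nodes must contribute, and their fractions fit together only if they describe nearly the same point.

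This paper shows that the obstacle to long periods is agreement among the nodes, and determines its cost.

**Contributions.** Write $H=L\Delta/\epsilon^2$ for the iteration complexity of gradient descent. In the summary below, $\ll$ and $\gg$ hide logarithms and polynomial factors in $H$ and $\sigma/\epsilon$, where $\sigma^2$ is the gradient variance.

(1) If $\tau(B+\tau)\ll p$, every protocol on $n$ nodes needs $\Omega(H/\log(np))$ rounds. The protocol may use any local solver, quantizer and aggregation rule, together with node memory, shared randomness, full participation and an unlimited downlink. The bound holds even when every node can solve the problem within one round and the server receives far more than $p$ bits per round.

(2) FedPAQ with a logarithmic number of mini-batch steps per period matches this bound up to a constant factor when $\tau$ and $n$ are polynomial in $p$ and enough nodes participate.

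(3) If $\tau B\gg p$, FedReplay needs only two rounds, and no node has to participate twice.

To our knowledge, (1) is the first round lower bound for i.i.d. non-convex optimization that remains nontrivial when both local computation and total bandwidth are plentiful.

**Related Work.** Periodic averaging was analyzed by Stich (2019) and Yu et al. (2019). It was combined with quantization by Reisizadeh et al. (2020) and Haddadpour et al. (2021). Their non-convex guarantees need at least order $H$ rounds.

The closest lower bounds are those of Woodworth et al. (2021), for convex losses with local steps, and Tyurin (2025), for non-convex losses with zero-respecting methods and random sparsifiers. Both treat i.i.d. data. Both take a minimum with the cost of running on one machine, so neither restricts the number of rounds once one node can finish within a period. Arjevani and Shamir (2015) allow unlimited local computation but give the nodes different objectives. Bounds derived from mean estimation (Braverman et al., 2016) limit the total number of bits and disappear when many nodes participate.

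Frankle et al. (2020) observed that SGD noise can send neural networks to solutions that cannot be averaged. Ahn et al. (2022) study agreement between runs in convex optimization, and Impagliazzo et al. (2022) study it in learning.

We use several known ideas. The hypercontractive bound on agreement comes from Bogdanov and Mossel (2011); see also Guruswami and Radhakrishnan (2016). FedReplay applies the sample-and-hash technique of Braverman and Rao (2011) to gradient steps. Our hard function uses a variant of the chain of Carmon et al. (2020), the regularization of Lasry and Lions (1986), and a random projection of a manifold (Baraniuk and Wakin, 2009). Its round structure is a continuous form of pointer chasing. The main new ingredient is Lemma 2, which forces the nodes to agree with exponentially high precision.

## 2 Federated Learning Setup

A server and $n$ nodes seek a point $\hat x\in\mathbb R^p$ with $\|\nabla f(\hat x)\|\le\epsilon$. The data is i.i.d., so every node draws independent stochastic gradients $\widetilde\nabla f(x)$ of the same loss $f$. The server has no data.

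A *protocol* runs for $K$ rounds. In each round:

1. The server sends arbitrary messages to $r\le n$ participating nodes.
2. Each participant draws $\tau$ stochastic gradients at adaptively chosen points.
3. Each participant uploads $B$ bits.

The server then outputs $\hat x$. Computation and memory are unlimited, and all parties may share randomness.

Let $K^\star$ be the least $K$ for which some protocol succeeds with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2 below. We use two dimensionless parameters,

$$H=\frac{L\Delta}{\epsilon^2}\ge1,\qquad S=\frac{\tau\epsilon^2}{\sigma^2}.$$

In one round, a node can afford about $S$ gradient estimates of accuracy $\epsilon$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 Proposed FedReplay Method

### 3.1 Periodic averaging

In round $k$ of FedPAQ, each participant $i$ starts from the server's model $x_k$ and takes $h$ SGD steps, reaching $x^{(i)}_{k,h}$. The server sets

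$$x_{k+1}=x_k+\frac1r\sum_i Q\big(x^{(i)}_{k,h}-x_k\big),$$

where $Q$ is a random quantizer. On a non-convex loss, a step of size $1/L$ can double the distance between two local models. The models may therefore separate after about $\log S$ steps. FedReplay prevents this by making all nodes take exactly the same steps.

### 3.2 Shared codebooks

Let $I=\lceil 8H\rceil$ and $b=\lfloor B/(2I)\rfloor$. For each step $t<I$, the shared randomness supplies an independent *codebook*. This is a homogeneous Poisson process on $\mathbb R^p\times[0,\infty)$, whose points are read as codewords with arrival times. A ball of radius $\epsilon/8$ receives one codeword per unit time on average. Each codeword carries an independent uniform $b$-bit label.

One node, the leader, replaces each gradient estimate by a nearby codeword and announces its label. Another node has an almost identical estimate, so it can identify the codeword from a label much shorter than $p$ bits.

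### 3.3 Algorithm update

Each estimate below is a median of means of $\lfloor\tau/I\rfloor$ stochastic gradients. The slack $\eta$ and the deadline $\vartheta$ are set in Section 9.

> **Algorithm 1: FedReplay**
>
> *Round 1.* One participant sets $x_0=0$ and, for $t=0,\dots,I-1$:
> 1. computes an estimate $g_t$ of $\nabla f(x_t)$, and stops if $\|g_t\|\le3\epsilon/4$;
> 2. takes the earliest codeword $y_t$ of codebook $t$ within distance $\epsilon/8$ of $g_t$;
> 3. sets $x_{t+1}=x_t-y_t/L$.
>
> It uploads the number of steps and the labels of the $y_t$.
>
> *Round 2.* The server forwards this message. Each participant sets $x_0=0$ and, for each step $t$:
> 1. computes its own estimate $g'_t$ of $\nabla f(x_t)$;
> 2. finds a codeword $y_t$ with the announced label, arrival time at most $\vartheta$, and distance at most $\sqrt{1+\eta}\,\epsilon/8$ from $g'_t$;
> 3. sets $x_{t+1}=x_t-y_t/L$.
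>
> Each participant uploads its assigned $\lceil p/r\rceil$ coordinates of the last iterate, to precision $\epsilon/(8L\sqrt p)$. The server concatenates them.

## 4 Convergence Analysis

We first state the assumptions, then treat the two sides of the threshold. The proofs are in the supplementary material.

**Assumption 1.** The loss $f$ has an $L$-Lipschitz gradient, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** For every $x$, $\mathbb E\widetilde\nabla f(x)=\nabla f(x)$ and $\mathbb E\|\widetilde\nabla f(x)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 3.** The quantizers are independent, $\mathbb EQ(x)=x$, and $\mathbb E\|Q(x)-x\|^2\le q(\|x\|^2+\epsilon^2/L^2)$.

Assumption 3 is used only for FedPAQ. Its additive term allows for finite precision.

**Challenges in proving the lower bound.** The hard loss must magnify tiny differences between nodes, however they train. Chaining expanding maps does not suffice. Pieces of different trajectories can be spliced into stationary points that are easy to find, and the obvious ways of removing them increase $L\Delta$ polynomially. Our loss compares all stages with one best-fitting trajectory. This excludes splices and keeps $L\Delta$ linear in the number of stages.

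The nodes can also use their messages to coordinate, as they do in FedReplay. The proof must show that all such strategies fail below the threshold.

### 4.1 Below the threshold

**Theorem 1 (All protocols).** *Suppose that*

$$p\ge CH^{13}(1+S)(B+\tau)\qquad\text{and}\qquad K+1\le \frac{cH}{\log(np)}.$$

*For every $K$-round protocol, even with $r=n$, there is a loss $f$ satisfying Assumption 1 such that, with $\widetilde\nabla f(x)\sim\mathcal N(\nabla f(x),\sigma^2\mathrm{Id}/p)$,*

$$\Pr\big(\|\nabla f(\hat x)\|\le\epsilon\big)\le 1/10 .$$

**Theorem 2 (FedPAQ).** *Let Assumptions 1–3 hold, and suppose that*

$$h=\min\{\tau,\lfloor\log_8(cS)\rfloor\}\ge1,\qquad r\ge Cqh^2,\qquad K=\lceil CH/h\rceil .$$

*Run FedPAQ with $h$ steps per period, stepsize $1/L$ and batch size $\lfloor\tau/h\rfloor$. Stop after a uniformly random number of steps in $\{0,\dots,Kh-1\}$, shortening the last period accordingly. The server's model is then $\epsilon$-stationary with probability at least $0.9$.*

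*If $C\log(2prH)\le B\le p$, a quantizer with $q=O(p\log(2prH)/B)$ fits in $B$ bits, at an additional failure probability of $0.01$.*

**Remark 1.** The non-convex theorem of Reisizadeh et al. (2020) has $\epsilon^2\asymp1/\sqrt T$, so $H\asymp\sqrt T$. Theorem 1 shows that, for high-dimensional models and short messages, its $O(\sqrt T)$ rounds are optimal up to a factor $\log(np)$. This remains true if every node may perform all $T$ iterations in every round.

### 4.2 Above the threshold

**Theorem 3 (FedReplay).** *Let Assumptions 1 and 2 hold, and put $\mathcal L=\log(2prH)$. Suppose that*

$$CH\mathcal L\Big(1+\frac{pH}{S}\Big)\le B\le p,\qquad \tau\ge CH\mathcal L,\qquad rB\ge Cp\mathcal L .$$

*Then FedReplay returns an $\epsilon$-stationary point after two rounds with probability at least $0.9$.*

The three theorems together locate the threshold.

**Corollary 1.** *Fix $\alpha>0$ and $1/2\le\beta<1$. Let $p\to\infty$ with $\tau=\lceil p^\alpha\rceil$, $B=\lceil p^\beta\rceil$ and $p^{1-\beta}\log^4p\le r\le n\le p^{O(1)}$. Suppose that $H$, $\sigma/\epsilon$ and $\epsilon/\sigma$ are at most $p^{o(1)}$, and that $H/\log p\to\infty$. Then, for large $p$,*

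$$K^\star=\Theta\Big(\frac{L\Delta}{\epsilon^2\log p}\Big)\ \text{ if }\alpha+\beta<1,\qquad\qquad K^\star\le2\ \text{ if }\alpha+\beta>1 .$$

*In the first case, FedPAQ attains the bound.*

*Proof.* We have $S=p^{\alpha+o(1)}$. If $\alpha+\beta<1$, then $\tau\le B$, so Theorem 1 applies. Theorem 2 applies with $h=\Theta(\log p)$ and $qh^2=O(p^{1-\beta}\log^3p)$. If $\alpha+\beta>1$, Theorem 3 applies. ∎

**Remark 2.** The range $\beta\ge1/2$ reaches down to the coarsest quantizer in the FedPAQ experiments. That is the one-level quantizer of Alistarh et al. (2017), which uses $O(\sqrt p\log p)$ bits in expectation.

## 5 Discussions

**What causes the lower bound.** It needs short messages, noise and non-convexity together. In the setting of Corollary 1, with enough participants, removing any one of them makes one round sufficient:

- With messages of $O(p\log p)$ bits, one node uploads its solution.
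- With exact gradients, all nodes follow the same path and divide its endpoint among their messages.
- With convex $f$, all nodes approximate the unique minimizer of $f+\frac{\epsilon^2}{8\Delta}\|x\|^2$. This point is $\epsilon/\sqrt2$-stationary, and quantized averaging recovers it.

**What remains open.** The threshold is located only up to polynomial factors in $H$, and we have not optimized the exponent 13. For $\beta<1/2$, our bounds leave the range $1/2\le\alpha\le1-\beta$ undecided. FedReplay uses few gradients and bits, but its codebook search is not computationally efficient. All results are worst-case statements, and we report no experiments.

## 6 Conclusion

We determined how much long local training can save in quantized non-convex federated learning. For messages of at least $\sqrt p$ bits, the answer depends on the product of local work and message length. Below the model dimension, the saving is only logarithmic, and periodic averaging is optimal among all protocols. Above it, the nodes can agree on an entire trajectory, and training takes two rounds.

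## References

- Ahn, Jain, Ji, Kale, Netrapalli, Shamir (2022). Reproducibility in optimization: Theoretical framework and limits. arXiv:2202.04598.
- Alistarh, Grubic, Li, Tomioka, Vojnovic (2017). QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*.
- Arjevani, Shamir (2015). Communication complexity of distributed convex learning and optimization. arXiv:1506.01900.
- Baraniuk, Wakin (2009). Random projections of smooth manifolds. *Found. Comput. Math.*
- Bogdanov, Mossel (2011). On extracting common random bits from correlated sources. *IEEE Trans. Inf. Theory*.
- Braverman, Garg, Ma, Nguyen, Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- Braverman, Rao (2011). Information equals amortized communication. *FOCS*.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
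- Frankle, Dziugaite, Roy, Carbin (2020). Linear mode connectivity and the lottery ticket hypothesis. *ICML*.
- Guruswami, Radhakrishnan (2016). Tight bounds for communication-assisted agreement distillation. *CCC*.
- Haddadpour, Kamani, Mokhtari, Mahdavi (2021). Federated learning with compression: Unified analysis and sharp guarantees. *AISTATS*.
- Impagliazzo, Lei, Pitassi, Sorrell (2022). Reproducibility in learning. *STOC*.
- Lasry, Lions (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.*
- Minsker (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli*.
- Nelson (1973). The free Markoff field. *J. Funct. Anal.*
- Reisizadeh, Mokhtari, Hassani, Jadbabaie, Pedarsani (2020). FedPAQ: A communication-efficient federated learning method with periodic averaging and quantization. *AISTATS*.
- Stich (2019). Local SGD converges fast and communicates little. *ICLR*.
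- Tyurin (2025). Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Woodworth, Bullins, Shamir, Srebro (2021). The min-max complexity of distributed stochastic convex optimization with intermittent communication. arXiv:2102.01583.
- Yu, Yang, Zhu (2019). Parallel restarted SGD with faster convergence and less communication. *AAAI*.

---

# Supplementary Materials

Sections 7, 8 and 9 prove Theorems 1, 2 and 3. We use four published facts.

**(F1) Dudley's inequality** (Vershynin, 2018, Theorem 8.1.3). Let $X$ be a continuous centered Gaussian process with variances at most $C$, and let $\mathsf N(\delta)$ be its covering numbers in the canonical metric. Then $\mathbb E\sup|X|\le C+C\int_0^\infty\sqrt{\log \mathsf N(\delta)}\,d\delta$.

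**(F2) Matrix deviation** (Vershynin, 2018, Theorem 9.1.1). Let $\Pi$ have $N$ rows and i.i.d. $\mathcal N(0,1/N)$ entries, and let $\xi$ be a standard Gaussian vector. For any bounded set $\mathcal X$,
$$\mathbb E\sup_{x\in\mathcal X}\big|\|\Pi x\|-\|x\|\big|\le CN^{-1/2}\,\mathbb E\sup_{x\in\mathcal X}|\langle\xi,x\rangle| .$$

**(F3) Hypercontractivity** (Nelson, 1973). Let $\theta,\tilde\theta$ be $\varrho$-correlated standard Gaussian vectors, and let $0\le g\le1$. Then $\mathbb E\big[\mathbb E[g(\tilde\theta)\mid\theta]^2\big]\le(\mathbb Eg)^{2/(1+\varrho^2)}$.

**(F4) Median of means** (Minsker, 2015). Given $m\ge C\log(1/\delta)$ i.i.d. vectors of total variance at most $\sigma^2$, the geometric median of means has error at most $C\sigma\sqrt{\log(1/\delta)/m}$ with probability at least $1-\delta$.

## 7 Proof of Theorem 1

**Additional notations.** We write $\mathcal B(P)$ for the closed centered ball of radius $P$. We write $\partial^k$ for the $k$-th derivative, measured in operator norm. Fix a smooth nondecreasing function $\varsigma$ that is the identity on $[0,1]$ and constant on $[2,\infty)$.

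The first lemma stores a vector of very large range in a bounded vector, in a way that tolerates errors of constant size.

**Lemma 1.** *For $D\ge1$ and $P\ge2$, there are $N\le CD\log P$ and a $C^3$ map $\Gamma:\mathbb R^D\to\mathbb R^N$ such that, on $\mathcal B(4P)$,*

$$\|\partial^k\Gamma\|\le C\ \ (0\le k\le3),\qquad \|\partial\Gamma\, e\|\ge\tfrac12\|e\|,\qquad \|\Gamma(u)-\Gamma(u')\|\ge c\min\{1,\|u-u'\|\}.$$

*There are also an open set $\mathcal T\subset\mathcal B(C)\subset\mathbb R^N$, a $C^2$ map $\pi:\mathcal T\to\mathbb R^D$, and a $C^2$ function $\zeta:\mathbb R^N\to[0,1]$ supported in $\mathcal T$. Their first two derivatives are bounded by $C$. Moreover, $\pi(\Gamma(u))=u$ on $\mathcal B(P)$, and $\zeta=1$ within distance $c$ of $\Gamma(\mathcal B(P))$.*

*Proof.* See Section 7.1.

The next lemma turns minimization to accuracy $4^{-J}$ into stationarity at a constant accuracy $\epsilon_0$. Call $v:\mathbb R^D\to[0,\infty)$ *admissible* if

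$$\nabla v\text{ is 4-Lipschitz},\qquad v\le\|\nabla v\|^2,\qquad \|\nabla v(u)-2u\|\le\epsilon_0\ \text{ on }\mathcal B(\epsilon_0).$$

**Lemma 2.** *There are absolute constants $\epsilon_0,C_0>0$ with the following property. For all $D,J\ge1$, there are a dimension $p_0\le C_0DJ^2$, a function $F$ on $\mathbb R^{p_0}$, and maps*

$$u^j(x)\in\mathbb R^D,\qquad a_j(x)\in\mathbb R^{p_0},\qquad Z_j(x)\in\mathbb R^{p_0\times D}\qquad(1\le j\le J)$$

*with $\|a_j\|,\|Z_j\|\le C_0$, such that every admissible $v$ has an associated function $f_v$ satisfying:*

*(a) $\nabla f_v$ is $C_0$-Lipschitz, and $f_v(0)-\inf f_v\le C_0J$.*

*(b) If $\|\nabla f_v(x)\|\le\epsilon_0$, then $v(u^J(x))\le4^{-J}$.*

*(c) With all maps evaluated at $x$,*

$$\nabla f_v=\nabla F+\sum_{j=1}^J\Big[\varsigma\big(4^jv(u^j)\big)a_j+\varsigma'\big(4^jv(u^j)\big)\,2^jZ_j\nabla v(u^j)\Big].$$

*Proof.* See Section 7.2.

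The objects $F,u^j,a_j,Z_j$ do not depend on $v$. We call $u^1(x),\dots,u^J(x)$ the *addresses* of a query $x$.

We now choose a random $v$. Set

$$M=K+1,\quad \Lambda=(np)^{12},\quad J=\lceil2M\log_2\Lambda\rceil,\quad d=\Big\lfloor\frac p{C_0MJ^2}\Big\rfloor,\quad D=Md,$$

and put $\rho_t=\Lambda^{-2t}$, $\ell_t=\Lambda\rho_t$ and $R=np^6$. The hypotheses of Theorem 1 give

$$J\le\epsilon_0^2H/C_0^2,\qquad p\ge C_*J^{13}(1+S)(B+\tau),\qquad d\ge cp/J^3,\tag{1}$$

where the constant $C_*$ can be taken as large as needed.

Write $u=(u_1,\dots,u_M)$ with $u_t\in\mathbb R^d$. Fix a smooth $\psi$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\psi(w-k)^2=1$, and let $\psi_{\mathbf k}(w)=\prod_i\psi(w_i-k_i)$. Define

$$\phi_t(u_{<t})=\frac{10}{\sqrt d}\sum_{\mathbf k}\psi_{\mathbf k}(u_{<t}/\ell_t)\,\theta_{t,\mathbf k}.$$

The sum is over $\mathbf k\in\mathbb Z^{(t-1)d}$ with $\|\mathbf k\|_\infty\le2/\ell_t$, and the *coefficients* $\theta_{t,\mathbf k}\in\mathbb R^d$ are independent standard Gaussians. For $t=1$ there is a single term.

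If $\|u_{<t}\|\le1$, then $\phi_t(u_{<t})\sim\mathcal N(0,100\,\mathrm{Id}/d)$. Anderson's inequality and a Chernoff bound then give, for every fixed $y$,

$$\Pr\big(\|\phi_t(u_{<t})-y\|\le4\big)\le\Pr(\chi^2_d\le0.16d)\le e^{-d/3}.\tag{2}$$

Call $u_{\le t}$ *valid* if $\|u_{\le t}\|\le1$ and $\|u_i-\rho_i\phi_i(u_{<i})\|\le2\rho_i$ for all $i\le t$. Thus $u_t$ may be chosen within a tolerance of order $\rho_t$, but the next target depends on this choice at the much finer scale $\ell_{t+1}=\rho_t/\Lambda$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Set

$$\Xi_t(u)=u_t-\rho_t\,\chi(\|u_t\|/\ell_t)\,\phi_t(u_{<t}),\qquad v(u)=\sum_{t=1}^M\big(\|\Xi_t(u)\|-\rho_t\big)_+^2 .$$

Let $\mathcal G$ be the event that $\ell_t^k\|\partial^k\phi_t\|\le R$ everywhere, for all $t$ and all $k\le2$.

**Lemma 3.** *We have $\Pr(\mathcal G^c)\le1/(np^2)$. On $\mathcal G$, the function $v$ is admissible, and every $u$ with $v(u)\le4^{-J}$ is valid.*

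*Proof.* See Section 7.3.

Pad $f_v$ to dimension $p$ with unused coordinates. Add $\mathcal N(0,\sigma_0^2\mathrm{Id}/p)$ noise to its gradient, where $\sigma_0=\sigma\epsilon_0/\epsilon$. This oracle can be replaced by a simpler one.

**Lemma 4.** *Let $\kappa^2=c\sigma_0^2/(pJ^2)$. There is a* value oracle *that answers a query $x$ with:*

- *the vectors $\phi_t(u^j_{<t}(x))+\kappa\xi_{jt}$ for all $j,t$, where the $\xi_{jt}$ are fresh standard Gaussians;*
- *a side string of $CJ^2$ bits, determined by $x$ and the exact values $\phi_t(u^j_{<t}(x))$.*

*Using only this oracle, the nodes can simulate any $K$-round protocol. On $\mathcal G$, the simulation has total variation error at most $1/p$.*

*Proof.* See Section 7.4.

The last two lemmas show that the server cannot obtain a valid address.

**Lemma 5.** *Let $\theta,\xi$ be independent standard Gaussian vectors. Let $Y$ take countably many values and be computed from $\theta+\xi/\sqrt\lambda$ and independent randomness. Let $Y'$ be any function of $\theta$. If the sets $\mathcal A_w$ satisfy $\Pr(\theta\in\mathcal A_w)\le e^{-d/3}$ for every $w$, then*

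$$\Pr\big(Y=Y',\ \theta\in\mathcal A_Y\big)\le2\exp\Big(-\frac d{12(1+2\lambda)}\Big).$$

*Proof.* See Section 7.5.

**Lemma 6.** *Every $K$-round protocol that uses the value oracle satisfies $\Pr(\mathcal G\text{ holds and }u^J(\hat x)\text{ is valid})\le4/p$.*

*Proof.* See Section 7.6.

We now combine the lemmas. Define

$$f(x)=\frac{C_0\epsilon^2}{L\epsilon_0^2}\,f_v\Big(\frac{L\epsilon_0}{C_0\epsilon}\,x\Big).$$

On $\mathcal G$, Lemma 2(a) and (1) show that $f$ satisfies Assumption 1. Finding an $\epsilon$-stationary point of $f$ with noise $\sigma$ is the same as finding an $\epsilon_0$-stationary point of $f_v$ with noise $\sigma_0$.

By Lemmas 2(b) and 3, the last address of such a point is valid. By Lemmas 4 and 6, the probability that $\mathcal G$ holds and the protocol succeeds is at most $5/p$. Since $\Pr(\mathcal G)\ge1/2$, some realization in $\mathcal G$ has success probability at most $10/p\le1/10$. ∎

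### 7.1 Proof of Lemma 1

Let $\Gamma_0(u)$ be the function $\xi\mapsto e^{\mathrm i\langle\xi,u\rangle}$ in $L^2(\mathcal N(0,\mathrm{Id}))$, regarded as a real Hilbert space. Gaussian moment bounds give $\|\partial^k\Gamma_0\|\le C$ for $k\le4$. Also,

$$\|\partial\Gamma_0\,e\|=\|e\|,\qquad \|\Gamma_0(u)-\Gamma_0(u')\|^2=2-2e^{-\|u-u'\|^2/2}.$$

Let $\mathcal X$ consist of all vectors $\Gamma_0(u)-\Gamma_0(u')$ and $\partial^k\Gamma_0(u)[e_1,\dots,e_k]$, with $u,u'\in\mathcal B(4P)$, $k\le3$ and unit vectors $e_i$. This set is compact and bounded by $C$, with covering numbers at most $(CP/\delta)^{4D}$.

Fix $\delta_0\le1/2$. Project onto a finite-dimensional subspace, moving each point of $\mathcal X$ by at most $\delta_0/2$. Then apply (F1) and (F2). We obtain a linear map $\Pi$ into $\mathbb R^N$, with $N\le C\delta_0^{-2}D\log P$, that changes every norm in $\mathcal X$ by at most $\delta_0$.

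Put $\Gamma=\Pi\Gamma_0$. The derivative bounds follow, with constants independent of $\delta_0$. Taylor's formula gives $\|\Gamma(u)-\Gamma(u')\|\ge\|u-u'\|/4$ whenever $\|u-u'\|\le c_1$, for an absolute $c_1\le1$. At larger distances, $\|\Gamma_0(u)-\Gamma_0(u')\|\ge c_1/2$. Taking $\delta_0=c_1/4$ proves the separation bound.

Let $\mathcal T$ be the open $c_2$-neighborhood of $\Gamma(\mathcal B(3P))$, for a small constant $c_2$. Suppose $\|w-\Gamma(u_0)\|<c_2$ with $u_0\in\mathcal B(3P)$. By separation, every minimizer of $\frac12\|\Gamma(u)-w\|^2$ over $\mathcal B(4P)$ lies within $Cc_2$ of $u_0$. On that ball, the Hessian is at least $(1/4-Cc_2)\mathrm{Id}\succeq\mathrm{Id}/8$. The minimizer $\pi(w)$ is therefore unique and interior. The implicit function theorem, applied to $\partial\Gamma(u)^\top(\Gamma(u)-w)=0$, bounds its first two derivatives by $C$.

Finally, let $\zeta(w)=\zeta_1(\|w-\Gamma(\pi(w))\|^2)\,\zeta_2(\|\pi(w)\|)$ on $\mathcal T$, and let $\zeta=0$ elsewhere. Here $\zeta_1$ falls smoothly from 1 to 0 on $[c_2^2/9,c_2^2/4]$, and $\zeta_2$ does so on $[2P,3P]$. ∎

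### 7.2 Proof of Lemma 2

Let $A$ be a large absolute constant, and put $\epsilon_0=A^{-2}$ and $U=\mathcal B(\epsilon_0)\subset\mathbb R^D$. In this proof, $c$, $C$ and $O(\cdot)$ do not depend on $A$. Apply Lemma 1 with $P=2^J$. The variable consists of $J$ blocks $(z_j,s_j)\in\mathbb R^N\times\mathbb R$.

**Construction.** Fix smooth, nonnegative, nondecreasing functions $\Psi$ and $\Phi$ such that:

- $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$;
- $\Phi'=2$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$.

With $s_0=1$, define

$$V(s)=\tfrac12\sum_{j=1}^Js_j^2-\sum_{j=1}^J\Psi(s_{j-1})\Phi(s_j).$$

Then $\partial V/\partial s_j=s_j-b_j$, where

$$b_j=\Psi(s_{j-1})\Phi'(s_j)+\Psi'(s_j)\Phi(s_{j+1})\in[0,C_V].$$

Here $C_V$ is absolute, and the last term is omitted for $j=J$. For $u\in U$, let

$$g_u(z,s)=V(s)+\frac A2\sum_{j=1}^J\|z_j-s_j\Gamma(2^ju)\|^2,\qquad g=\min_{u\in U}g_u .$$

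Each $\nabla g_u$ is $L_0$-Lipschitz for a common $L_0\in[A,CA]$. Set

$$F(x)=\max_y\{g(y)-L_0\|y-x\|^2\}.$$

The function $F+L_0\|x\|^2$ is a supremum of affine functions, so it is convex. The function $F-L_0\|x\|^2$ is concave, because it is the maximum over $y$ of the jointly concave expression

$$g(y)-\tfrac{L_0}2\|y\|^2-\tfrac{L_0}2\|y-2x\|^2 .$$

Hence $\nabla F$ is $2L_0$-Lipschitz. At the maximizer $y$, Danskin's theorem gives

$$\nabla F(x)=2L_0(y-x)=\mathbb E_{u\sim\mu}\nabla g_u(y),\tag{3}$$

where $\mu$ is a finitely supported law on the minimizers of $u\mapsto g_u(y)$.

Let $\omega$ be smooth and nondecreasing, with $\omega=0$ on $(-\infty,1/4]$ and $\omega'=2(C_V+1)$ on $[1/3,\infty)$. Define

$$G_j(w)=\zeta(w)\,\varsigma\big(4^jv(2^{-j}\pi(w))\big),\qquad W=\sum_{j=1}^J\omega(s_j)\,G_j(z_j/s_j),\qquad f_v=F+W.$$

A term is zero wherever its cutoff vanishes. Set $u^j(x)=2^{-j}\pi(z_j/s_j)$ when $s_j>1/4$ and $z_j/s_j\in\mathcal T$, and set $u^j(x)=0$ otherwise.

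**Parts (a) and (c).** The function $v_j(y)=4^jv(2^{-j}y)$ is nonnegative with a 4-Lipschitz gradient, so $\|\nabla v_j\|^2\le8v_j$. Since $\varsigma$ is constant beyond 2, the functions $G_j$ and $\nabla G_j$ are bounded by $C$ and are $C$-Lipschitz. They vanish outside $\mathcal B(C)$.

With $w=z_j/s_j$, block $j$ of $\nabla W$ is given by

$$\nabla_{z_j}W=\frac{\omega(s_j)}{s_j}\nabla G_j(w),\qquad \frac{\partial W}{\partial s_j}=\omega'(s_j)G_j(w)-\langle w,\nabla_{z_j}W\rangle.\tag{4}$$

It is bounded by $C$, is $C$-Lipschitz, and depends only on block $j$. Thus $\nabla f_v$ is $CA$-Lipschitz. Also $f_v\ge g\ge-CJ$, and

$$f_v(0)=F(0)\le g_u(0)+\|\nabla g_u(0)\|^2/(2L_0)\le C.$$

This proves (a). The chain rule gives (c), with $a_j=\nabla[\omega(s_j)\zeta(z_j/s_j)]$ and $Z_j=\omega(s_j)\zeta(z_j/s_j)\,\partial[\pi(z_j/s_j)]^\top$.

**Part (b).** Let $x=(\tilde z,\tilde s)$ satisfy $\|\nabla f_v(x)\|\le\epsilon_0$, and let $y=(z,s)$ and $\mu$ be as in (3). We use the following notation:

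- $\epsilon_j$ is the norm of block $j$ of $\nabla f_v(x)$, so $\sum_{j\ge1}\epsilon_j^2\le\epsilon_0^2$;
- $\iota_j=\mathbf 1\{\tilde s_j>1/4\}$, and $w_j=\tilde z_j/\tilde s_j$ when $\iota_j=1$;
- $\bar\Gamma_j=\mathbb E_\mu\Gamma(2^ju)$ and $\nu_j=\mathbb E_\mu\|\Gamma(2^ju)-\bar\Gamma_j\|^2$.

*Step 1: balance equations.* From (3),

$$\nabla_{z_j}F=A(z_j-s_j\bar\Gamma_j),\qquad \frac{\partial F}{\partial s_j}+\langle\bar\Gamma_j,\nabla_{z_j}F\rangle=s_j(1+A\nu_j)-b_j .$$

Block $j$ of $\nabla F=\nabla f_v-\nabla W$ has norm at most $\epsilon_j+C\iota_j$. Hence both $z_j-s_j\bar\Gamma_j$ and block $j$ of $y-x$ have norm at most $(\epsilon_j+C\iota_j)/A$. In particular, $\iota_j=1$ implies $s_j>1/5$ and $\|w_j-\bar\Gamma_j\|\le C/A$. Together with (4), this gives

$$s_j(1+A\nu_j)+\omega'(\tilde s_j)G_j(w_j)=b_j+O(\epsilon_j+\iota_j/A).\tag{5}$$

If $\iota_j=0$, the second term on the left is zero. If $\iota_j=1$, both terms on the left are nonnegative. Each therefore has absolute value at most $C_V+1$.

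Let $t$ be the last index with $s_t\ge1/2$, possibly $t=0$, and put $t^+=\min\{t+1,J\}$. For $j>t^+$ we have $b_j=0$. Then (5) forces $\iota_j=0$, and so $|s_j|+\|z_j\|\le C\epsilon_j$. Consequently, every $u$ in the support of $\mu$ minimizes

$$\mathcal R(u)=\sum_{j\le t^+}\|e_j(u)\|^2,\qquad e_j(u)=z_j-s_j\Gamma(2^ju),$$

over $U$, up to an additive error $C\epsilon_0^2$.

*Step 2: the minimizers are close together.* Assume $t\ge1$ in Steps 2–4. By (5), $\nu_t\le C/A$. Choose $u^*$ in the support of $\mu$ with $\mathbb E_\mu\|\Gamma(2^tu)-\Gamma(2^tu^*)\|^2\le2\nu_t$.

Write $\delta_j(u)=\|\Gamma(2^ju)-\Gamma(2^ju^*)\|$. Lemma 1 gives $\delta_j\le C\delta_t$ for $j\le t^+$. Therefore

$$\|e_j(u^*)\|\le CA^{-1/2}|s_j|+\epsilon_j\qquad(j\le t^+).$$

For any $u$ in the support, expanding the squares gives

$$C\epsilon_0^2\ge\mathcal R(u)-\mathcal R(u^*)\ge\sum_{j\le t^+}s_j^2\,\delta_j\big(\delta_j/2-CA^{-1/2}\big)-2\epsilon_0^2 .$$

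A summand can be negative only if $2^j\|u-u^*\|\le CA^{-1/2}$. It is then at least $-CA^{-1/2}2^j\|u-u^*\|$. Summing this geometric series shows that the negative summands total at least $-C/A$. The summand with $j=t$ is therefore at most $C/A$. Hence $\delta_t\le CA^{-1/2}$, and

$$2^t\|u-u^*\|\le CA^{-1/2}.\tag{6}$$

*Step 3: the minimizers nearly coincide.* On the ball defined by (6), every $e_j$ with $j\le t^+$ has norm at most $CA^{-1/2}$. On its intersection with $U$,

$$\nabla^2\mathcal R\succeq\Big(\tfrac12s_t^24^t-CA^{-1/2}\sum_{j\le t^+}4^j\Big)\mathrm{Id}\succeq c4^t\,\mathrm{Id}.$$

Comparing $u$ and $u^*$ with their midpoint improves (6) to $2^t\|u-u^*\|\le C\epsilon_0$. So, for $j\le t^+$,

$$\nu_j\le C\epsilon_0^2,\qquad \|\bar\Gamma_j-\Gamma(2^ju^*)\|\le C\epsilon_0,\qquad \|w_j-\Gamma(2^ju^*)\|\le C/A\ \text{ if }\iota_j=1.\tag{7}$$

*Step 4: $v(u^*)$ is small.* Note that $G_j(\Gamma(2^ju))=\varsigma(4^jv(u))$ for $\|u\|\le1$. Since $\tilde s_t\ge0.45$, equation (5) and the choice of $\omega$ give $G_t(w_t)\le1/2$. By (7), $4^tv(u^*)<1$, so $\varsigma'(4^tv(u^*))=1$.

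Step 1 and (7) give $Ae_j(u^*)=-\nabla_{z_j}W+O(1/A)$. Substitute this into $\nabla\mathcal R$, and use (4), (7) and the derivative of the identity just noted. We obtain

$$\frac A2\nabla\mathcal R(u^*)=\Big[\sum_{j\le t^+}4^j\omega(\tilde s_j)\,\varsigma'\big(4^jv(u^*)\big)\Big]\nabla v(u^*)+O(2^t/A).\tag{8}$$

All terms in the bracket are nonnegative, and the term with $j=t$ is at least $c4^t$.

Put $\mathbf g=\nabla v(u^*)$, so that $\|\mathbf g\|^2\le8\cdot4^{-t}$. Admissibility gives $u^*-\mathbf g/2\in U$, and hence $u^*-\epsilon_0\mathbf g\in U$. On $U$ we have $\nabla^2\mathcal R\preceq C4^t\,\mathrm{Id}$. The approximate minimality of $u^*$ therefore implies $\langle\nabla\mathcal R(u^*),\mathbf g\rangle\le C\epsilon_0$. Taking the inner product of (8) with $\mathbf g$ yields

$$4^tv(u^*)\le4^t\|\mathbf g\|^2\le C/A.\tag{9}$$

*Step 5: the chain is complete.* If $t=0$, then (7) and $4^tv(u^*)\le C/A$ hold for any $u^*\in U$. This is because $U$ has radius $\epsilon_0$ and $v\le9\epsilon_0^2$ on $U$.

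In all cases, then, $G_j(w_j)\le C/A$ whenever $j\le t^+$ and $\iota_j=1$. Equation (5) becomes

$$s_j=b_j+O(1/A)\qquad(j\le t^+).$$

In particular, $s_j\ge-1$. If $s_{j-1}\ge1$ and $s_j<1$, then $b_j\ge2$, which is a contradiction. By induction, $s_j\ge1$ for all $j\le t^+$. The definition of $t$ now forces $t=J$.

By (7), $\zeta(w_J)=1$. Hence $\varsigma(4^Jv(u^J(x)))=G_J(w_J)<1$, which proves (b). Finally, fix $A$ and take $C_0$ large enough. ∎

### 7.3 Proof of Lemma 3

Use the variable $w=u_{<t}/\ell_t$. By the product form of $\psi_{\mathbf k}$, the squares of any fixed partial derivative of order at most 3 sum over $\mathbf k$ to at most $C$.

Each scalar entry of $\phi_t$ or of its first two derivatives is thus a Gaussian process with variance at most $C$ and canonical metric at most $C\|w-w'\|_1$. It is supported in a cube of side $2^J$. By (F1), its expected supremum is at most $C\sqrt{DJ}\le C\sqrt p$. There are at most $3D^3\le3p^3$ entries in total. Markov's inequality gives $\Pr(\mathcal G^c)\le Cp^{3.5}/R\le1/(np^2)$.

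Now assume $\mathcal G$. Let $m_t=(1-\rho_t/\|\Xi_t\|)_+\Xi_t$. The vector $m$ is the residual of projecting $\Xi$ onto $\prod_t\mathcal B(\rho_t)$, so it is 1-Lipschitz in $\Xi$. Moreover,

$$v=\|m\|^2,\qquad\nabla v=2\,\partial\Xi^\top m,\qquad\|\partial\Xi-\mathrm{Id}\|\le CMR/\Lambda.\tag{10}$$

We have $\|\partial^2\Xi_t\|\le CR/(\Lambda\ell_t)$. This derivative vanishes unless $\|u_t\|\le2\ell_t$, in which case $\|m_t\|\le3\ell_t$. So $\nabla v$ is Lipschitz with constant $2+CMR/\Lambda\le4$.

By (10), $\|\nabla v\|\ge\|m\|$. Since $\|m_t-u_t\|\le(R+1)\rho_t$, we also have $\|\nabla v(u)-2u\|\le CMR/\Lambda\le\epsilon_0$ on $\mathcal B(\epsilon_0)$. Thus $v$ is admissible.

If $v(u)\le4^{-J}\le\rho_M^2$, then $\|\Xi_t\|\le2\rho_t$ for all $t$. This gives $\|u_t\|\le(R+2)\rho_t\le\ell_t$. All cutoffs therefore equal 1, and $u$ is valid. ∎

### 7.4 Proof of Lemma 4

In Lemma 2(c), the term containing $\nabla v(u^j)$ vanishes unless $2^j\|m(u^j)\|\le2$. By (10), replacing $\nabla v$ by $2m$ changes $\nabla f_v$ by at most $CJMR/\Lambda$.

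When $2^j\|m\|\le2$, write $2^jm_t=\alpha_t\Xi_t$, where $\alpha_t=2^j(1-\rho_t/\|\Xi_t\|)_+$. Then $\alpha_t\rho_t\le2$ and $\alpha_t\|u_t\|\le2+2R$. Up to the error above, $\nabla f_v$ therefore equals

$$\nabla F+\sum_j\gamma_ja_j+\sum_{j,t}Z_{jt}\Big(\gamma'_{jt}\frac{u^j_t}{\|u^j_t\|}+\gamma''_{jt}\,\phi_t(u^j_{<t})\Big).\tag{11}$$

Here $Z_{jt}$ is the $t$-th column block of $Z_j$, and $0/0$ is read as 0. The scalars depend only on $x$ and the values $\phi_t(u^j_{<t})$. They satisfy $|\gamma_j|,|\gamma''_{jt}|\le C$ and $|\gamma'_{jt}|\le CR$. Outside $\mathcal G$, clip them to these ranges.

The side string lists the scalars rounded to multiples of $1/\Lambda$. It takes $CJM\log\Lambda\le CJ^2$ bits, and the rounding adds an error of at most $CJMR/\Lambda$.

A node evaluates (11) with the rounded scalars and the noisy values. The resulting noise is Gaussian, with known covariance at most $CJM\kappa^2\mathrm{Id}\preceq\sigma_0^2\mathrm{Id}/p$. The node adds independent Gaussian noise to bring the covariance to exactly $\sigma_0^2\mathrm{Id}/p$.

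By (1), there are at most $nK\tau\le np$ queries, $JM\le p$, and $\sqrt p/\sigma_0\le Cp$. The total variation error is at most

$$np\cdot\frac{CJMR}\Lambda\cdot\frac{\sqrt p}{\sigma_0}\le\frac{Cn^2p^9}{\Lambda}\le\frac1p.\qquad∎$$

### 7.5 Proof of Lemma 5

Call $w$ *heavy* if $\Pr(Y=w)>e^{-d/6}$, and *light* otherwise. There are at most $e^{d/6}$ heavy values. The probability that $\theta\in\mathcal A_w$ for some heavy $w$ is thus at most $e^{-d/6}$.

Put $P_w(\theta)=\Pr(Y=w\mid\theta)$. By (F3) with $\varrho^2=\lambda/(1+\lambda)$,

$$\mathbb EP_w^2\le\Pr(Y=w)^{1+1/(1+2\lambda)}.$$

Since $Y'$ is a function of $\theta$,

$$\Pr(Y=Y'\text{ and }Y\text{ is light})\le\mathbb E\sup_{w\text{ light}}P_w\le\Big(\sum_{w\text{ light}}\mathbb EP_w^2\Big)^{1/2}\le e^{-d/(12(1+2\lambda))}.$$

Adding the two bounds proves the lemma. ∎

### 7.6 Proof of Lemma 6

Number the rounds $1,\dots,K$. We may assume that every node makes exactly $\tau$ queries and sends exactly $B$ bits in every round.

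An address $u$ *touches* $\theta_{t,\mathbf k}$ if $\psi_{\mathbf k}(u_{<t}/\ell_t)\ne0$. A node touches coefficients through the addresses of its queries, and the answers depend on no other coefficients. The server touches coefficients through the single address $\hat u=u^J(\hat x)$.

A level-$t$ coefficient is *live* if some valid $u_{<t}$ touches it. This property depends only on the levels below $t$.

Let $\mathcal C_t$ be the event that some live level-$t$ coefficient is touched by a node before round $t$, and is also touched at any time by another node or by the server. Clearly $\mathcal C_1$ is empty. We claim that

$$\Pr\big((\mathcal G\cap\mathcal C_{t+1})\setminus\mathcal C_t\big)\le3/p^2\qquad(1\le t\le K).\tag{12}$$

The claim implies the lemma. Indeed, it gives $\Pr(\mathcal G\cap\mathcal C_M)\le3/p$. If $\hat u$ is valid and $\mathcal C_M$ fails, then no node has touched any level-$M$ coefficient touched by $\hat u$, because $M>K$. Given the execution and the lower levels, such untouched coefficients are still independent standard Gaussians. By (2), this case has probability at most $e^{-d/3}\le1/p$. It remains to prove (12).

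*Step 1: discretize.* Partition $\mathbb R^{td}$ by an independently and uniformly shifted grid of side $8D\ell_{t+1}$. Its cells have diameter at most $8D^{3/2}\rho_t/\Lambda\le\rho_t/2$. On $\mathcal G$, the map $u\mapsto u_t-\rho_t\phi_t(u_{<t})$ is 2-Lipschitz.

On $\mathcal C_{t+1}$, three points of $\mathbb R^{td}$ touch the same coefficient: the prefix of a node's address from a round at most $t$, the prefix of another party's address, and a valid point. They lie in a cube of side $2\ell_{t+1}$, so they share a cell with probability at least $3/4$.

Let $\mathcal E_i$ be the event that node $i$ has an address $u$, in a round at most $t$, such that:

1. the cell of $u_{\le t}$ contains the prefix of an address of another party;
2. that cell contains a point whose first $t-1$ blocks are valid;
3. $\|u_t-\rho_t\phi_t(u_{<t})\|\le3\rho_t$.

The left side of (12) is then at most $\frac43\sum_i\Pr(\mathcal E_i\setminus\mathcal C_t)$.

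*Step 2: decouple node $i$.* Let $\theta$ collect the live level-$t$ coefficients, and let $\theta'$ be an independent copy. In any run, let $\mathcal I$ be the set of these coefficients that nodes other than $i$ touch before round $t$. Define an auxiliary run as follows.

- Node $i$ is always answered using $\theta$.
- Before round $t$, the other nodes are answered using $\theta'$.
- From round $t$ on, they are answered using $\theta'$ on $\mathcal I$ and $\theta$ elsewhere.

All remaining coefficients are unchanged. Condition 3 is evaluated using $\theta$.

Outside $\mathcal C_t$, node $i$ never touches $\mathcal I$ in the real run. For a fixed set $\mathcal I_0$, swap $\theta$ and $\theta'$ on $\mathcal I_0$. This swap preserves measure. It maps a real run in which $\mathcal I=\mathcal I_0$ and node $i$ avoids $\mathcal I_0$ to an auxiliary run with the same queries, answers and set $\mathcal I$. The coefficients touched by node $i$ do not change. Summing over $\mathcal I_0$ gives

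$$\Pr(\mathcal E_i\setminus\mathcal C_t)\le\Pr\nolimits_{\rm aux}(\mathcal E_i).$$

In each cell $w$ satisfying condition 2, fix a point $u^w$ whose first $t-1$ blocks are valid, using only the grid and the lower levels. Define

$$\mathcal A_w=\big\{\theta:\ \|u^w_t-\rho_t\phi_t(u^w_{<t})\|\le4\rho_t\big\}.$$

For the other cells, let $\mathcal A_w$ be empty. Every level-$t$ coefficient touched by $u^w$ is live, so (2) gives $\Pr(\theta\in\mathcal A_w)\le e^{-d/3}$.

The fields used for node $i$ satisfy $\mathcal G$ except with probability $1/(np^2)$. When they do, conditions 2 and 3 imply $\theta\in\mathcal A_w$ for the cell $w$ of $u_{\le t}$.

*Step 3: guess the strings of node $i$.* Condition on everything except $\theta$ and the private randomness and noise of node $i$. Fix candidate values for all of its messages and side strings. Run the auxiliary experiment with these candidates in place of the true strings. The actual auxiliary run equals one of these runs.

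Also fix the index of an address of node $i$ in a round at most $t$, and the index of an address of another party. Call the cells of their prefixes $Y$ and $Y'$. Since $\log(np)\le J$, the total number of choices is at most

$$2^{KB+CK\tau J^2}(nK\tau J+1)^2\le e^{CJ^3(B+\tau)}.$$

For each choice, the other parties receive only fixed strings from node $i$. Hence $Y'$ is a function of $\theta$.

Before round $t$, the other nodes do not use $\theta$. The server's messages through round $t$ therefore do not depend on it. It follows that $Y$ depends on $\theta$ only through at most $K\tau J$ noisy values observed by node $i$.

Each noisy value is an affine function of $\theta$, whose linear part has norm at most $10/\sqrt d$, plus $\mathcal N(0,\kappa^2\mathrm{Id})$ noise. It can be simulated from a fresh copy $\theta+(\kappa\sqrt d/10)\xi$, by applying the affine map and adding independent noise. These copies can be drawn in advance, and their average is a sufficient statistic for $\theta$. So Lemma 5 applies with

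$$\lambda=\frac{100K\tau J}{\kappa^2d}\le CJ^7S .$$

By (1),

$$\frac d{12(1+2\lambda)}\ge\frac{cp}{J^{10}(1+S)}\ge cC_*J^3(B+\tau).$$

For large $C_*$, a union bound over the choices gives

$$\Pr\nolimits_{\rm aux}(\mathcal E_i)\le\frac1{np^2}+e^{-J^3}\le\frac2{np^2}.$$

Summing over $i$ proves (12). ∎

## 8 Proof of Theorem 2

Rescale so that $L=\epsilon=1$. Then $\Delta=H$ and $\sigma^2=\tau/S$. The hypotheses let us assume that $h4^h/S\le\gamma$ and $q/r\le\gamma/h^2$, for a small absolute constant $\gamma$.

As in the strongly convex analysis of Reisizadeh et al. (2020), we compare the local models with exact gradient descent. Let

$$y_{k,0}=x_k,\qquad y_{k,t+1}=y_{k,t}-\nabla f(y_{k,t}),\qquad \Sigma_k=\sum_{t<h}\|\nabla f(y_{k,t})\|^2 .$$

Condition on $x_k$, and put $a_t=\mathbb E\|x^{(i)}_{k,t}-y_{k,t}\|^2$. A gradient step is a 2-Lipschitz map, and a mini-batch has variance at most $2h/S$. So $a_{t+1}\le4a_t+2h/S$, which gives $a_t\le\gamma$ for $t\le h$. In particular,

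$$\mathbb E\|x^{(i)}_{k,t}-x_k\|^2\le2h\Sigma_k+1.\tag{13}$$

Let $x_{k,t}$ be the server's model if period $k$ ends after $t$ steps. Assumption 3 and (13) give

$$\mathbb E\|x_{k,t}-y_{k,t}\|^2\le\gamma+\frac qr(2h\Sigma_k+2)\le3\gamma(1+\Sigma_k/h).\tag{14}$$

Smoothness gives $f(y_{k,h})\le f(x_k)-\Sigma_k/2$ and $\|\nabla f(y_{k,h})\|^2\le4\Sigma_k$. Hence

$$\mathbb Ef(x_{k+1})\le f(y_{k,h})+\tfrac1{16}\|\nabla f(y_{k,h})\|^2+5\,\mathbb E\|x_{k,h}-y_{k,h}\|^2\le f(x_k)-\tfrac18\Sigma_k+15\gamma .$$

Summing over $k=0,\dots,K-1$ yields $\sum_k\mathbb E\Sigma_k\le8H+120\gamma K$. For a uniformly random pair $(k,t)$ with $t<h$, (14) now gives

$$\mathbb E\|\nabla f(x_{k,t})\|^2\le C\Big(\frac H{Kh}+\gamma\Big)\le\frac1{10}.$$

Markov's inequality proves the first claim.

For the second claim, round each coordinate without bias to an adjacent multiple of $1/\sqrt p$. Then keep $m$ coordinates chosen by shared randomness, independently for each message, and scale them by $p/m$. This satisfies Assumption 3 with $q=p/m$.

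By (13) and Markov's inequality, with probability at least $0.99$ all local displacements have norm at most $C\sqrt{rhH}$. Since $h\le r$, each kept coordinate then takes $O(\log(2prH))$ bits. We can therefore take $m=\Omega(B/\log(2prH))$. ∎

## 9 Proof of Theorem 3

Again let $L=\epsilon=1$. Set

$$\delta=\frac1{100I(r+1)},\qquad\vartheta=\log\frac1\delta\le C\mathcal L,\qquad\varrho=C\sqrt{\frac{H\mathcal L}S},\qquad\eta=C\Big(\varrho^2+\frac{\mathcal L}p\Big).$$

By (F4), each gradient estimate has error at most $\varrho$, except with probability $\delta$. The first hypothesis of the theorem implies $\varrho\le1/8$.

*The leader finds a stationary point.* Suppose its estimates are accurate. If it does not stop at step $t$, then $\|\nabla f(x_t)\|\ge5/8$ and $\|y_t-\nabla f(x_t)\|\le1/4$. Hence

$$f(x_{t+1})\le f(x_t)-\tfrac12\|\nabla f(x_t)\|^2+\tfrac12\|y_t-\nabla f(x_t)\|^2\le f(x_t)-0.4\|\nabla f(x_t)\|^2 .$$

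The leader therefore stops after at most $7H$ steps, at a point with gradient norm at most $7/8$. That point has norm at most $\sum_t\|y_t\|\le C\sum_t\|\nabla f(x_t)\|^2\le CH$.

*The followers recover every step.* Fix a step $t$ and a follower, and let $g'_t$ be its estimate at the leader's point $x_t$. The pair $(g_t,g'_t)$ is independent of codebook $t$. Condition on this pair, with $\|g_t-g'_t\|\le2\varrho$.

The codeword $y_t$ arrives by time $\vartheta$, except with probability $\delta$. The vector $y_t-g_t$ is uniform in $\mathcal B(1/8)$. By concentration on the ball, except with probability $\delta$,

$$\|y_t-g'_t\|^2\le\frac1{64}+4\varrho^2+C\varrho\sqrt{\mathcal L/p}\le\frac{1+\eta}{64}.$$

So $y_t$ passes the follower's test.

The follower's search region contains $\vartheta(1+\eta)^{p/2}$ codewords in expectation. Labels are independent of positions and arrival times. The probability that another codeword in this region has the announced label is thus at most

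$$\vartheta\,e^{p\eta/2}\,2^{-b}\le\delta.$$

The last inequality holds because $p\eta\le C\mathcal L(1+pH/S)$, while $b$ exceeds this quantity by a large constant factor.

A union bound shows that, with probability at least $0.9$, all these events hold for every step and every follower. By induction on $t$, all followers then reach exactly the leader's last iterate.

*The messages fit.* The leader sends $Ib+O(\log I)\le B$ bits. Each follower sends $\lceil p/r\rceil$ coordinates of $O(\mathcal L)$ bits each, which is at most $B$ bits. The server's reconstruction has error at most $1/8$, so $\|\nabla f(\hat x)\|\le7/8+1/8=1$. ∎
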